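# Large Flocks with Next-Nearest Neighbor Weights: the Least Harmonic Amplification Is of Order $N/\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flock of $N$ damped oscillators follows a leader. All agents have the same fixed gains, and each steers toward a weighted average of other agents, with the same nonnegative weights for positions and velocities. In the symmetric nearest neighbor string, an oscillation of the leader can be amplified by a factor of order $N$. We show that this is not the best possible. Suppose that agents can see $R\ge2$ places ahead and behind, with $R$ fixed, and that the weights may depend on the agent and on $N$. Then the least possible amplification of the worst affected agent is of order exactly $N/\log N$. Our upper and lower constants agree in the limit of weak damping. The amplification of the last agent can even be kept bounded, but only at a cost elsewhere: if it must stay below $B$, with $B$ between a large constant and $N/\log^2N$, the optimum for the worst agent is of order $N/\log B$. The lower bounds follow from an inequality valid on every directed communication graph.

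## 1. Introduction

Consider a long line of agents, each of which sets its acceleration from the relative positions and velocities of a few others. When the leader oscillates, the others eventually oscillate at the same frequency, possibly with much larger amplitude. Veerman [13] studied the flock in which every interior agent gives weight $1-\rho$ to the agent ahead and $\rho$ to the agent behind (see also [12]). For $\rho\in[0,1)$ other than $\frac12$, the amplification at the last agent grows exponentially in the number $N$ of followers. For $\rho=\frac12$ it grows linearly [14]. He remarks that linear growth appears to be the best possible, and points to interactions with two or more neighbors on each side as a natural extension.

Our purpose is to find how small the amplification can be made by a free choice of weights of bounded range. We keep the control law and the gains of [13]. Once the weights vary from agent to agent, the last agent need not be the worst affected, and a second question arises. Can some agents protect the others, and what does it cost them?

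The answers, for any fixed range $R\geq2$ and nonnegative weights that may depend on $N$, are as follows. The least possible amplification of the worst agent is of order $N/\log N$. A small fraction of the agents can shield all the others, so that these are amplified by at most a prescribed large factor $B\le N$. The shielding agents are then amplified by $O(N/\log B)$. In any flock of range $R$ whose last agent is amplified by at most $B$, some agent is amplified by at least that order.

Most related results give conditions that force large growth. Seiler, Pant and Hedrick [10] used a Bode integral to treat predecessor following. Middleton and Braslavsky [7] treated heterogeneous controllers of limited range, under a hypothesis on the settling response that we do not make. Herman, Martinec, Hurák and Šebek [5, 6] allowed varying nearest neighbor weights, and proved exponential growth when the eigenvalues of the reduced Laplacian stay away from zero. Our lower bound uses the principle of [7], that attenuation at high frequency forces a peak elsewhere. For the present control law it makes the eigenvalue obstruction of [5, 6] quantitative on arbitrary graphs.

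Improvements are known when the control law is changed. One can weight positions and velocities differently [4]. With a different dynamic controller for each agent, on geometrically separated time scales, Pates [8] brings the amplification arbitrarily close to one. These systems lie outside our model. Within it, we know of no earlier flock of bounded range with sublinear amplification.

The construction borrows three ideas. A slight forward bias raises the lowest natural frequency of a string [1, 3]. A filter with positive coefficients can cancel a resonance, as in input shaping [11]. Many oscillators with closely spaced frequencies act together like a damper, as in the theory of fuzzy structures [9, 15]. The difficulty is that the filter must be built from members of the flock, with range two, and that their own resonances count.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Some elementary estimates are collected in the Appendix.

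**Notational Conventions:** $T_m$ and $U_m$ are the Chebyshev polynomials of the first and second kind. Unsubscripted $c$ and $C$ are positive constants that may change from line to line. They may depend on the gains, the range, and the parameter $\delta$ of Section 5, but never on $N$, $B$, the agent, or the frequency.

## 2. The Model

The agents are numbered $0,\dots,N$, and agent $0$ is the leader. Let $z_k$ be the position of agent $k$ minus its desired offset in the formation. The orbit $z_0(t)$ is given, and for $1\le k\le N$

$$
\ddot z_k=f\Big(z_k-\sum_{j=0}^Nq_{kj}z_j\Big)+g\Big(\dot z_k-\sum_{j=0}^Nq_{kj}\dot z_j\Big). \tag{2.1}
$$

Here $f,g<0$ are fixed, and

$$
q_{kj}\ge0,\qquad q_{kk}=0,\qquad \sum_{j=0}^Nq_{kj}=1 .
$$

Agent $k$ *observes* agent $j$ if $q_{kj}>0$. The flock has *range* $R$ if $q_{kj}=0$ whenever $|k-j|>R$. The *depth* $d_k$ is the length of a shortest chain of observations from $k$ to the leader. In a flock of range $R$ we have $d_N\ge N/R$.

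After rescaling time we may take $f=-1$ and $g=-\beta$, where $\beta=|g|/\sqrt{|f|}$ in the original units. Put $Q=(q_{kj})_{k,j\ge1}$ and $P=I-Q$. The eigenvalues of (2.1) are the roots $\nu$ of

$$
\nu^2+\lambda(1+\beta\nu)=0,\qquad\lambda\in\operatorname{spec}P. \tag{2.2}
$$

The flock is *asymptotically stable* if they all have negative real part. This holds in particular when the spectrum of $P$ is real and positive.

If the flock is asymptotically stable and $z_0=e^{\nu t}$ with $\nu=i\omega$, then $z_k$ is asymptotic to $a_k(\nu)e^{\nu t}$. The *responses* $a_k$ are the rational functions determined by

$$
a_0=1,\qquad \gamma a_k=\sum_{j=0}^Nq_{kj}a_j,\qquad\text{where}\quad \gamma=1+\frac{\nu^2}{1+\beta\nu}. \tag{2.3}
$$

## 3. Amplification in Flocks

**Definition 3.1.** In an asymptotically stable flock, the amplification of agent $k$ and the amplification of the flock are

$$
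A_k=\sup_{\omega\in\mathbb R}|a_k(i\omega)|,\qquad \mathcal A=\max_{1\le k\le N}A_k .
$$

The quantity studied in [13] is $A_N$.

Our bounds involve two constants. For $x\in\mathbb C$ write $x=\cosh\psi$ and put $\tau(x)=|\operatorname{Re}\psi|$. Equivalently, $2\cosh\tau(x)=|x-1|+|x+1|$. We have $|\gamma(i\omega)|<1$ exactly when $0<|\omega|<\sqrt2$. Define

$$
\theta=\inf_{0<\omega<\sqrt2}\frac{\tau(\gamma(i\omega))}{-\log|\gamma(i\omega)|},\qquad C_\beta=\frac{\sqrt2}{1+\theta},
$$

$$
c_\beta=\sup_{0<t<1}\sqrt{1-t}\left(\sqrt{2(1-t)+\frac{\beta^2}{t^2}}-\frac\beta t\right).
$$

Lemma 6.2 shows that $\theta>0$ and

$$
c_\beta\ge\frac1{6(1+\beta)},\qquad C_\beta\le\frac5{1+\beta},\qquad \lim_{\beta\to0}c_\beta=\lim_{\beta\to0}C_\beta=\sqrt2. \tag{3.1}
$$

The first result places no restriction on the communication graph.

**Theorem 3.2.** *Every agent $k\geq1$ of every asymptotically stable flock (2.1) satisfies*

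$$
(\mathcal A+\log N)\,\log(2A_k)\ \ge\ (c_\beta-o(1))\,\frac{d_k}{\beta},
$$

*where $o(1)$ depends only on $\beta$ and $N$ and tends to zero as $N\to\infty$.*

The second describes flocks in which a few agents shield the rest.

**Theorem 3.3.** *Fix $\beta>0$, $R\ge2$ and $\varepsilon\in(0,1)$. There is $B_0$ such that, whenever $N\ge B\ge B_0$, there are an asymptotically stable flock of range $R$ and an integer $N_0\le\varepsilon N$ with*

$$
A_k\le(C_\beta+\varepsilon)\frac{N}{\beta R\log B}\quad(1\le k\le N_0),\qquad\qquad A_k\le B\quad(N_0<k\le N).
$$

Let $\mathcal A^*(N,R)$ be the infimum of $\mathcal A$ over all asymptotically stable flocks (2.1) of range $R$. Let $\mathcal A^*(N,R,B)$ be the infimum over those that also satisfy $A_N\le B$. The two theorems combine to give the main result.

**Theorem 3.4.** *Fix $\beta>0$, $R\ge2$ and $\varepsilon\in(0,1)$.*

*i) For all sufficiently large $N$,*

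$$
(c_\beta-\varepsilon)\frac N{\beta R\log N}\le\mathcal A^*(N,R)\le(C_\beta+\varepsilon)\frac N{\beta R\log N}.
$$

*ii) There is $B_0$ such that, for $N\geq2$ and $B_0\le B\le N/\log^2N$,*

$$
(c_\beta-\varepsilon)\frac N{\beta R\log B}\le\mathcal A^*(N,R,B)\le(C_\beta+\varepsilon)\frac N{\beta R\log B}.
$$

*In particular $A_N$ can be bounded independently of $N$, and the least possible $\mathcal A$ is then of order $N$.*

**Proof:** For the lower bound in ii), apply Theorem 3.2 with $k=N$ and $d_N\ge N/R$, and note that $\log N=o(N/\log B)$. The upper bound follows from Theorem 3.3, since $B=o(N/\log B)$ in the stated range. Taking $B=N/\log^2N$, with a smaller $\varepsilon$, gives the upper bound in i). For the lower bound in i) we may assume $\mathcal A\le N$. Then $\log(2A_N)\le\log(2N)$, and Theorem 3.2 applies again. ∎

**Remark:** By (3.1), the dependence on $\beta$ and $R$ is also determined, up to an absolute factor. We do not find the exact constant for fixed $\beta$. The weights in Theorem 3.3 are finely tuned and some tend to zero with $N$. We make no claim about robustness to errors in them, or about the impulse response.

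## 4. The Lower Bound

Throughout this section the flock is asymptotically stable. The matrix $Q$ is nonnegative and substochastic, so its spectral radius is an eigenvalue, which we write as $1-\lambda_1$. By (2.2), $0<\lambda_1\le1$. Every eigenvalue $\lambda$ of $P$ satisfies $|\lambda|\ge\lambda_1$.

With $a=(a_1,\dots,a_N)^T$ and $q_0=(q_{k0})_{k\geq1}=P\mathbf 1$, Equation (2.3) gives

$$
a=(\gamma I-Q)^{-1}q_0=\sum_{m\ge1}\gamma^{-m}Q^{m-1}q_0, \tag{4.1}
$$

where the series converges for $|\gamma|>1-\lambda_1$. Its coefficients are nonnegative, and in the $k$-th coordinate they vanish for $m<d_k$. At $\gamma=1$ we have $a=\mathbf 1$.

**Proposition 4.1.** $\ \lambda_1\ge(\beta\mathcal A)^{-2}$.

**Proof:** Let $w$ be a nonnegative left eigenvector of $Q$ for $1-\lambda_1$, with entries summing to one. Then $wa=\lambda_1/(\gamma-1+\lambda_1)$. At $\nu=i\sqrt{\lambda_1}$ this equals $1+1/(i\beta\sqrt{\lambda_1})$. Its modulus is at most $\mathcal A$. ∎

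We now regard $a_k$ as a function of

$$
\eta=\frac1{1-\gamma}=\frac{\beta^2}4-\Big(\frac1\nu+\frac\beta2\Big)^2 .
$$

The closed right half-plane in $\nu$, including $\infty$, is mapped onto the complement in the Riemann sphere of the parabolic region

$$
\Omega=\Big\{\frac{\beta^2}4+\sigma^2:\ |\operatorname{Im}\sigma|<\frac\beta2\Big\}=\{x+iy:\ y^2<\beta^2x\}.
$$

By stability and the maximum principle, $|a_k|\le A_k$ outside $\Omega$. Counted with multiplicity, $a_k$ has at most $N$ poles $\eta_j$. They lie in $\Omega$ and are reciprocals of eigenvalues of $P$, so $|\eta_j|\le\beta^2\mathcal A^2$. Also $a_k=1$ at $\eta=\infty$, and $a_k$ vanishes to order at least $d_k$ at $\eta=0$.

The next step extends the bound to the part of $\Omega$ beyond the poles.

**Proposition 4.2.** *Let $\eta_*=\beta^2(\mathcal A+\log N+2)^2$. Then $|a_k|\le2A_k$ outside*

$$
\Omega_*=\{x+iy:\ \tfrac12\le x\le\eta_*,\ \ y^2\le\beta^2x\}.
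$$

**Proof:** The entire function

$$
\Phi(\eta)=\cosh\Big(\frac\pi\beta\sqrt{\eta-\beta^2/4}\Big)
$$

has positive real part in $\Omega$ and is purely imaginary on $\partial\Omega$. Therefore

$$
a_k(\eta)\prod_j\frac{\Phi(\eta)-\Phi(\eta_j)}{\Phi(\eta)+\overline{\Phi(\eta_j)}}
$$

is analytic and bounded in $\Omega$, with modulus at most $A_k$ at every finite boundary point. By the maximum principle for bounded functions, its modulus is at most $A_k$ in $\Omega$.

We have $|\Phi(\eta_j)|\le e^{\pi(\mathcal A+1/2)}$ and $\Phi(\eta_*)\ge\frac12e^{\pi(\mathcal A+\log N+3/2)}$. Hence $|\Phi(\eta_j)|\le\Phi(\eta_*)/(10N)$, and

$$
|a_k(\eta_*)|\le A_k\Big(\frac{10N+1}{10N-1}\Big)^N\le2A_k .
$$

Since $\eta_*>1/\lambda_1$, the series (4.1) converges at $\gamma=1-1/\eta_*$. Its coefficients are nonnegative, so $|a_k|\le2A_k$ whenever $|\gamma|\ge1-1/\eta_*$. In the remaining disk we have $\operatorname{Re}\eta>\frac12$ and $|\eta|<\eta_*$. Such a point lies either outside $\Omega$ or in $\Omega_*$. ∎

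**Proof of Theorem 3.2:** Fix $t\in(0,1)$ and put $u=(1-t)/2$ and $v=\eta_*/(1-t)$. For $\frac12\le x\le\eta_*$ we have $x-u\ge tx$ and $v-x\ge tv$. So $\Omega_*$ is contained in the filled ellipse

$$
y^2\le\frac{\beta^2}{t^2v}(x-u)(v-x).
$$

This ellipse does not contain $0$. Its semi-axes are $(v-u)/2$ and $b=\beta(v-u)/(2t\sqrt v)$.

Let $\Psi$ map its exterior in the sphere conformally onto the unit disk, with $\Psi(0)=0$. The Joukowski map gives $|\Psi(\infty)|=e^{-G}$, where

$$
G=\log\frac{(v+u)/2+\sqrt{uv+b^2}}{(v-u)/2+b}.
$$

By Proposition 4.2 and the Schwarz lemma, $|a_k|\le2A_k|\Psi|^{d_k}$ outside the ellipse. Evaluation at $\infty$ yields $\log(2A_k)\ge d_kG$.

As $N\to\infty$ we have $\eta_*\ge\beta^2\log^2N\to\infty$, uniformly over flocks, and

$$
G\sim\frac2{\sqrt v}\left(\sqrt{u+\frac{\beta^2}{4t^2}}-\frac\beta{2t}\right)
=\frac{\sqrt{1-t}}{\sqrt{\eta_*}}\left(\sqrt{2(1-t)+\frac{\beta^2}{t^2}}-\frac\beta t\right).
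$$

Since $\sqrt{\eta_*}\sim\beta(\mathcal A+\log N)$ and $t$ is arbitrary, the theorem follows. ∎

## 5. The Upper Bound

Most of the flock will be organized around a string with a forward bias of order $(\log B)/N$. The bias raises all its resonant frequencies to at least that order. A filter in front of the string cancels the strong resonances. The agents of the filter therefore need not resonate at any lower frequency, and this keeps their own amplification to $O(N/\log B)$. The filter passes information in one direction only, which by itself would cause exponential growth. A short symmetric string at the very front compensates for this.

Each component has an *input* agent, which receives no feedback from it. Responses relative to the inputs therefore multiply along the flock. It is convenient to use the variable

$$
\xi=1-\gamma^2 .
$$

### Strings and cells

For $\alpha\ge0$, the $(\ell,\alpha)$-*string* has input $0$, agents $1,\dots,\ell$, and weights

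$$
q_{k,k\pm1}=\frac{\cosh(\alpha(\ell-k\mp1))}{2\cosh\alpha\,\cosh(\alpha(\ell-k))}\quad(k<\ell),\qquad q_{\ell,\ell-1}=1 .
$$

For $\alpha=0$ this is the symmetric string of [13]. In general it is a Doob transform of that string, and its responses involve the rescaled Chebyshev polynomials of Dolph [2]. A *tail* is a sequence of further agents behind agent $\ell$, each observing only the previous one. Put

$$
\phi_j=\frac{(2j-1)\pi}{2\ell},\qquad \xi_j=\frac{\sinh^2\alpha+\sin^2\phi_j}{\cosh^2\alpha}\qquad\Big(1\le j\le\frac{\ell+1}2\Big).
$$

Then

$$
\xi_j\ge\tanh^2\alpha,\qquad 1\geq\xi_j\ge\sin^2\phi_j\ge(2j-1)^2/\ell^2. \tag{5.1}
$$

**Proposition 5.1.** *Let $x=\gamma\cosh\alpha$. Relative to the input, agent $k$ of the string and agent $r$ of its tail have responses*

$$
\frac{\cosh(\alpha\ell)}{\cosh(\alpha(\ell-k))}\,\frac{T_{\ell-k}(x)}{T_\ell(x)}\qquad\text{and}\qquad\frac{\cosh(\alpha\ell)}{\gamma^rT_\ell(x)} .
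$$

*For $\nu\in i\mathbb R$ and $0\le r\le\theta\ell$, both have modulus at most $Ce^{\alpha\ell}W$, where*

$$
W=1+\max_j\frac{\sqrt{\xi_j}}{\ell\,|\xi-\xi_j|}.
$$

**Proof:** By (2.3), the quantities $b_k=a_k\cosh(\alpha(\ell-k))$ satisfy $b_{k-1}+b_{k+1}=2xb_k$ and $b_{\ell-1}=xb_\ell$. So $b_k=T_{\ell-k}(x)b_\ell$. Each agent of the tail contributes a factor $\gamma^{-1}$. The bounds are Lemma 6.3. ∎

Let $n$ be an integer, to be chosen below, and put

$$
X=n^2\xi,\qquad h_p=\frac p{p-X},\qquad F_{p,p'}=\frac{1-X/p'}{1-X/p}=\frac p{p'}+\Big(1-\frac p{p'}\Big)h_p .
$$

Here $0<p<n^2$ and $p<p'\le\infty$, so that $F_{p,\infty}=h_p$. The *cell* $(p,p')$ has input $0$ and the following four agents. The responses follow directly from (2.3).

| Agent | Observes | Relative response |
|---|---|---|
| 1 | $0$ with weight $p/n^2$, and $3$ with weight $1-p/n^2$ | $\gamma h_p$ |
| 2 | $0$ with weight $p/p'$, and $3$ with weight $1-p/p'$ | $\gamma^{-1}F_{p,p'}$ |
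| 3 | $1$ | $h_p$ |
| 4 | $2$ | $\gamma^{-2}F_{p,p'}$ |

A cell has range two. Agent 4 serves as the input of the next component. The following fact prevents the resonances of successive cells from multiplying.

**Proposition 5.2.** *If $0<p_1<p_1'<p_2<\dots<p_m<p_m'\le\infty$, then $\prod_iF_{p_i,p_i'}$ is a convex combination of $1,h_{p_1},\dots,h_{p_m}$.*

**Proof:** In the partial fraction expansion, the constant term is $\prod_ip_i/p_i'\ge0$. The coefficient of $h_{p_i}$ is

$$
\Big(1-\frac{p_i}{p_i'}\Big)\prod_{j\ne i}\frac{1-p_i/p_j'}{1-p_i/p_j}.
$$

It is positive, because $p_j$ and $p_j'$ lie on the same side of $p_i$. Evaluation at $X=0$ shows that the coefficients sum to one. ∎

### The flock

Fix $\delta\in(0,1/32)$. From now on $B$ is large, $N\geq B$, and $o(1)$ refers to $B\to\infty$, uniformly in $N$. Let $n$ be the least integer with $n+\lfloor\theta n\rfloor\ge N/R$, and set

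$$
J=B^\delta,\qquad K=(1-32\delta)\log B,\qquad L=\Big\lceil\frac{16n}{\theta J^3}\Big\rceil .
$$

Thus $n\sim N/(R(1+\theta))$, $K/n\to0$, and $J^3=o(\sqrt n)$.

The *main string* is the $(n,K/n)$-string, and the *buffer* is the $(L,0)$-string. Subscripts $\mathrm m$ and $\mathrm b$ refer to them. For either string, let $\mathcal Y$ be the set of those numbers $n^2\xi_j$ that are at most $n$. These are the resonances to be cancelled. By (5.1),

$$
|\mathcal Y|\le\sqrt n,\qquad\sum_{Y\in\mathcal Y}\frac1Y\le2,\qquad\min\mathcal Y_{\rm m}\ge(1-o(1))K^2,\qquad\min\mathcal Y_{\rm b}\ge cJ^6 . \tag{5.2}
$$

Consecutive elements of either set differ by $n^2\sin(\pi/\ell)\sin(2j\pi/\ell)/\cosh^2\alpha$. This is at least $4$, since $\ell\le n$ and both $\alpha$ and the angles involved are small.

For $1\le Y\le n$ define

$$
\Delta_Y=\frac1{J^3Y},\qquad m_Y=\lceil n\Delta_Y\rceil,\qquad I_Y=[Y-3\Delta_Y,\,Y-\Delta_Y].
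$$

The map $y(X)=(Y-2\Delta_Y-X)/\Delta_Y$ takes $I_Y$ onto $[-1,1]$. With $V_m=U_{m-1}/U_m$, put

$$
S_Y(X)=\frac{V_{m_Y}(y(X))}{V_{m_Y}(y(0))},\qquad Z_Y(X)=\Big(1-\frac XY\Big)S_Y(X).
$$

The function $S_Y$ has $m_Y$ simple poles in $I_Y$, and its zeros are the $m_Y-1$ zeros of $U_{m_Y-1}(y(X))$, which interlace them. Also $S_Y(0)=1$. Hence both $S_Y$ and $Z_Y$ are products of $m_Y$ functions $F_{p,p'}$, ordered as in Proposition 5.2. The last $p'$ is $\infty$ for $S_Y$ and $Y$ for $Z_Y$. We realize each by the corresponding cells, in that order.

The flock begins with the buffer, whose input is the leader. Next comes the *filter*, which consists of four groups of cells realizing, in turn,

$$
\Pi_1=\prod_{\substack{Y\in\mathcal Y_{\rm m}\\ Y\le J^4}}Z_Y,\qquad
\Pi_2=\prod_{l=1}^{10}S_{lJ^2},\qquad
\Pi_3=\prod_{Y\in\mathcal Y_{\rm b}}Z_Y,\qquad
\Pi_4=\prod_{\substack{Y\in\mathcal Y_{\rm m}\\ Y>J^4}}Z_Y .
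$$

Within each group the factors come in increasing order of their index. By (5.2), the total number $M$ of cells satisfies

$$
M\le5nJ^{-3}+2\sqrt n+10\le8nJ^{-3}.
$$

So $2M\le\theta L$, and the buffer and filter together contain $N_0=L+4M=o(N)$ agents.

Last comes the *body*: the main string, with input $N_0$, followed by a tail of $\lfloor\theta n\rfloor$ agents. The body has $d=n+\lfloor\theta n\rfloor=N/R+O(1)$ agents. Since $R\ge2$, we have $d\le N-N_0\le Rd$. We may therefore give its agents increasing labels, starting from the input $N_0$ and ending at $N$, with gaps between $1$ and $R$. Each unused label is given to a *passenger*, which observes only the next agent of the body and is observed by nobody.

This flock has range $R$. After a permutation, $Q$ is block triangular. Its diagonal blocks are the two strings, the pairs $\{1,3\}$ in the cells, and single agents. Their eigenvalues are $\pm\cos\phi_j/\cosh\alpha$, $\pm\sqrt{1-p/n^2}$ and $0$. All lie in $(-1,1)$, so the flock is asymptotically stable.

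### Estimates

Let $\nu=i\omega$, with $\omega$ an arbitrary real number. For $\frac12\le p\le n$, Lemma 6.1 gives

$$
|X-p|\ge\frac cn,\qquad |h_p|\le(1+o(1))\frac{\sqrt2\,n}{\beta\sqrt p}. \tag{5.3}
$$

Clearly also

$$
|h_p|\le2\ \text{ if }|X|\le p/2,\qquad |h_p|\le1\ \text{ if }|X|\ge2p. \tag{5.4}
$$

A *partial product* of a group is the product of the functions $F_{p,p'}$ over an initial segment of its cells, where the last $p'$ may be replaced by $\infty$. An agent in group $i$ has response

$$
E\,\Pi_1\cdots\Pi_{i-1}\,H,\qquad E=\frac1{\gamma^rT_L(\gamma)},\quad-1\le r\le2M, \tag{5.5}
$$

where $H$ is a partial product of that group. In groups 1, 3 and 4, Proposition 5.2 applies to the whole of $H$, because the elements of each $\mathcal Y$ are at least $4$ apart.

**Proposition 5.3.** *The following hold at every frequency.*

*i) For either string, $W\le C\ell$ and*

$$
W\le CJ^3\Big(1+\max_{Y\in\mathcal Y,\ Y\le2|X|}\frac{\sqrt Y}{|X-Y|}\Big),
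$$

*where an empty maximum is zero.*

*ii) $|E|\le CW_{\rm b}\le Cn/J^3$. If $|X|\le J^5$, then $E=1+o(1)$.*

*iii) $|\Pi_1|,|\Pi_3|,|\Pi_4|\le C$. Both $W_{\rm b}|\Pi_3|$ and $W_{\rm m}|\Pi_1\Pi_4|$ are at most $CJ^6(1+|X|)^{3/2}$.*

*iv) Every partial product of group 2 has modulus at most $Cn/J$, and $|\Pi_2|\le CJ^7$. If $|X|\ge J^4/4$, these partial products have modulus at most $1$, and $|\Pi_2|\le C|X|^{-5}$.*

**Proof:** i) By Lemma 6.1, the $j$-th term in the definition of $W$ is at most $C/(\ell\xi_j)$. This is at most $C\ell$ by (5.1). If $n^2\xi_j>n$, it is also at most $Cn/\ell\le CJ^3$. With $Y=n^2\xi_j$, the term equals $(n/\ell)\sqrt Y/|X-Y|$, which by (5.1) is at most $2$ when $Y>2|X|$.

ii) For $r\ge0$ apply Proposition 5.1, using $2M\le\theta L$. For $r=-1$, $E$ is the response of agent $L-1$ of the buffer. If $|X|\le J^5$, Lemma 6.1 gives $|\omega|\le CJ^{5/2}/n$. Then $\gamma=\cosh\psi$ with $L|\psi|\le CJ^{-1/2}$. So both $T_L(\gamma)=\cosh L\psi$ and $\gamma^r$ tend to $1$.

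iii) By (5.3), the distance from $y(X)$ to $[-1,1]$ is at least $c/(n\Delta_Y)\ge c/m_Y$. Also $1\le y(0)\le Y/\Delta_Y$ and $\Delta_Y+|X-Y|\le4\Delta_Y\max(1,|y(X)|)$. Lemma 6.4 therefore gives

$$
|S_Y|\le\frac{CY}{\Delta_Y+|X-Y|},\qquad |Z_Y|\le C\min\Big(1,\frac{|X-Y|}{\Delta_Y}\Big). \tag{5.6}
$$

If $|X-Y|\ge1$, each cell of $Z_Y$ satisfies

$$
|F_{p,p'}|\le1+\frac{p'-p}{|p-X|}\le e^{2(p'-p)},
$$

so that $|Z_Y|\le e^{6\Delta_Y}$. At most one element of $\mathcal Y$ is within distance $1$ of $X$, and $\sum_{Y\in\mathcal Y}\Delta_Y\le2$. Hence the product of the $Z_Y$ over any subset of $\mathcal Y$ has modulus at most $C$. For every $Y\in\mathcal Y$, the product over all of $\mathcal Y$ then has modulus at most $C|Z_Y|\le CJ^3Y|X-Y|$. Combine this with i).

iv) A partial product has at most ten factors, the $l$-th of which is a convex combination of $1$ and functions $h_p$ with $p\in I_{lJ^2}$. The point $X$ is within $J^2/3$ of at most one of these intervals. The factors belonging to the other intervals are bounded by $C$. The remaining factor is at most $Cn/J$ by (5.3), and at most $CJ^7$ by (5.6) if it is a complete $S_{lJ^2}$. If $|X|\ge J^4/4$, every factor is at most $1$ by (5.4), and $|S_{lJ^2}|\le CJ^2/|X|\le C|X|^{-1/2}$. ∎

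**Proof of Theorem 3.3:** We go through the flock from front to back, using (5.5) and Proposition 5.3.

*The buffer.* By Proposition 5.1 and i), all responses are at most $CL\le Cn/J^3$ in modulus.

*Group 1.* All poles satisfy $(1-o(1))K^2\le p\le J^4$. If $|X|\le J^5$, then ii), Proposition 5.2 and (5.3) give

$$
|EH|\le(1+o(1))\frac{\sqrt2\,n}{\beta K}.
$$

If $|X|>J^5$, then $|H|\le1$ by (5.4), and $|EH|\le Cn/J^3$.

*Group 2.* If $|X|\le J^5$, then $|E\Pi_1|\le C$ and $|H|\le Cn/J$. Otherwise $|E\Pi_1|\le Cn/J^3$ and $|H|\le1$.

*Groups 3 and 4, for $|X|\le J^4/4$.* All poles in these groups exceed $J^4/2$, so $|H|\le2$. Moreover $E$, $\Pi_1$ and $\Pi_3$ are bounded, and $|\Pi_2|\le Cn/J$. The response is at most $Cn/J$.

*Group 3, for $|X|>J^4/4$.* We claim that

$$
W_{\rm b}|H|\le Cn|X|^4. \tag{5.7}
$$

By Proposition 5.2 it suffices to prove this with $H$ replaced by $1$ or by $h_p$, where $p\in I_{Y'}$ and $Y'\in\mathcal Y_{\rm b}$. For $1$, and for $p\ge2|X|$, it follows from $W_{\rm b}\le Cn$ and (5.4).

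Suppose that $p<2|X|$, so that $Y'\le3|X|$. Every $Y\in\mathcal Y_{\rm b}$ satisfies

$$
|Y-p|\ge\Delta_{Y'}\ge\frac1{3J^3|X|}.
$$

One of $|X-Y|$ and $|X-p|$ is at least $|Y-p|/2$, and the other is at least $c/n$. For $Y\le2|X|$ this gives

$$
\frac{\sqrt Y}{|X-Y|}\,|h_p|\le CnJ^3|X|^{5/2}.
$$

By i) and $|h_p|\le Cn$, we obtain $W_{\rm b}|h_p|\le CnJ^6|X|^{5/2}$. Since $J^6\le C|X|^{3/2}$, this proves (5.7). As $|\Pi_1\Pi_2|\le C|X|^{-5}$, the response is at most $Cn/|X|\le Cn/J$.

*Group 4, for $|X|>J^4/4$.* By ii) and iii), $|E\Pi_3|\le CJ^6|X|^{3/2}\le C|X|^3$. Also $|H|\le Cn$ and $|\Pi_1\Pi_2|\le C|X|^{-5}$. The response is at most $Cn/|X|^2\le Cn/J$.

Since $K=o(J)$, we have shown that for all $k\le N_0$

$$
A_k\le(1+o(1))\frac{\sqrt2\,n}{\beta K}=\frac{C_\beta+o(1)}{1-32\delta}\cdot\frac N{\beta R\log B}. \tag{5.8}
$$

*The body and the passengers.* The input of the body has response $E\Pi_1\Pi_2\Pi_3\Pi_4$. By Proposition 5.1 and ii)–iv), the response of every agent of the body has modulus at most

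$$
Ce^K\,\big(W_{\rm m}|\Pi_1\Pi_4|\big)\big(W_{\rm b}|\Pi_3|\big)\,|\Pi_2|
\le Ce^KJ^{12}(1+|X|)^3|\Pi_2|\le Ce^KJ^{31}=\frac{CB}J .
$$

A passenger has one more factor $\gamma^{-1}$, which is bounded by Lemma 6.1. So $A_k\le B$ for all $k>N_0$ once $B$ is large. In (5.8), choose first $\delta$ small and then $B_0$ large. ∎

## 6. Appendix: Technical Results

Throughout, $\nu=i\omega$ with $\omega$ real. With $D=1+\beta^2\omega^2$ we have

$$
\gamma=1-\frac{\omega^2}D+i\,\frac{\beta\omega^3}D,\qquad 1-|\gamma|^2=\frac{\omega^2(2-\omega^2)}D. \tag{6.1}
$$

**Lemma 6.1.** *We have $|\gamma|\ge c$. If $\xi\to0$, then $\omega\to0$ and $\xi\sim2\omega^2$. For $0<t\le1$ we have $\inf_\omega|\xi-t|\ge ct^{3/2}$, and as $t\to0$*

$$
\inf_\omega|\xi-t|\ge\big(\beta/\sqrt2-o(1)\big)\,t^{3/2}.
$$

**Proof:** By (6.1), $\gamma$ is nonreal for $\omega\ne0$, equals $1$ at $\omega=0$, and tends to infinity with $|\omega|$. Hence $|\gamma|\ge c$, the values of $\xi$ form a closed set disjoint from $(0,1]$, and $\xi\to0$ forces $\omega\to0$. In that limit $\xi\sim2\omega^2$ and $|\operatorname{Im}\xi|\sim2\beta|\omega|^3$.

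If $t\to0$ and $|\xi-t|\le\beta t^{3/2}$, then $|\xi|\sim t$, and so $|\xi-t|\ge|\operatorname{Im}\xi|\sim\beta t^{3/2}/\sqrt2$. This proves the last assertion. The bound for all $t\in(0,1]$ follows by compactness. ∎

**Lemma 6.2.** *We have $0<\theta\le\beta/\sqrt2$, and (3.1) holds.*

**Proof:** The ratio defining $\theta$ is positive and continuous on $(0,\sqrt2)$ and tends to infinity at $\sqrt2$. For small $\omega$ we have $\gamma=\cosh\psi$ with

$$
\psi=i\sqrt2\,\omega+\beta\omega^2/\sqrt2+O(\omega^3),
$$

while $-\log|\gamma|\sim\omega^2$. So the ratio tends to $\beta/\sqrt2$ at zero. This proves the first assertion, and shows that $C_\beta\to\sqrt2$ as $\beta\to0$.

Let $\beta\ge2$ and $u=\omega^2/D\le\beta^{-2}$. Then

$$
4\sinh^2\frac{\tau(\gamma)}2=|\gamma-1|+|\gamma+1|-2\ge u(\sqrt D-1)\ge\frac{\beta^2u^2}2 .
$$

Since $\beta u\le\frac12$, this gives $\tau(\gamma)\ge2\beta u/3$. Also $-\log|\gamma|\le-\log(1-u)\le4u/3$. Hence $\theta\ge\beta/2$ for $\beta\geq2$. Together with $C_\beta\le\sqrt2$, this yields $C_\beta\le5/(1+\beta)$ for all $\beta$.

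In the definition of $c_\beta$, the choice $t=\frac12$ gives $c_\beta\ge1/(\sqrt2(1+4\beta))\geq 1/(6(1+\beta))$. Finally $c_\beta\le\sqrt2$, and the choice $t=\sqrt\beta$ shows that $c_\beta\to\sqrt2$ as $\beta\to0$. ∎

**Lemma 6.3.** *In the notation of Proposition 5.1, for $0\le k\le\ell$ and $0\le r\le\theta\ell$,*

$$
|T_k(x)/T_\ell(x)|\le CW,\qquad|\gamma^{-r}/T_\ell(x)|\le CW .
$$

**Proof:** For the first bound we may replace $x$ by $-x$, and so write $x=\cos\phi$ with $0\le\operatorname{Re}\phi\le\pi/2$. The zeros of $\cos\ell\phi$ are symmetric about $0$ and about $\pi/2$, so one of the $\phi_j$ is a nearest zero to $\phi$. The identity $|\cos(s+it)|^2=\cos^2s+\sinh^2t$ gives

$$
|\cos k\phi|\le\cosh(\ell\operatorname{Im}\phi),\qquad|\cos\ell\phi|\ge c\,\cosh(\ell\operatorname{Im}\phi)\min(1,\ell|\phi-\phi_j|).
$$

This suffices if $\ell|\phi-\phi_j|\ge1$. Otherwise $|\phi+\phi_j|\le3\phi_j\le C\sqrt{\xi_j}$, and

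$$
|\xi-\xi_j|=\frac{|\sin(\phi-\phi_j)\sin(\phi+\phi_j)|}{\cosh^2\alpha}\le C|\phi-\phi_j|\sqrt{\xi_j}.
$$

So $1/(\ell|\phi-\phi_j|)\le CW$, as required.

The function $|x-1|+|x+1|$ is even and convex, so $\tau(x)\ge\tau(\gamma)$. By the definition of $\theta$, it follows that $|\gamma|^{-r}\le e^{\ell\tau(x)}$. If $\ell\tau(x)\le1$, use the first bound with $k=0$. If $\ell\tau(x)\ge1$, use $|T_\ell(x)|\ge\sinh(\ell\tau(x))\ge e^{\ell\tau(x)}/3$. ∎

**Lemma 6.4.** *Let $V_m=U_{m-1}/U_m$ with $m\geq1$. For real $y\ge1$, $V_m(y)\ge1/(2y)$. For complex $y$ at distance at least $c/m$ from $[-1,1]$,*

$$
|V_m(y)|\le C/\max(1,|y|),
$$

*where $C$ depends only on $c$.*

**Proof:** For $y\ge1$ we have $0<U_m=2yU_{m-1}-U_{m-2}\le2yU_{m-1}$, with $U_{-1}=0$. This is the first assertion.

For the second, write $y=\cosh\psi$ with $\psi=\tau+i\varphi$ and $\tau>0$. Then $c/m\le|y-\cos\varphi|\le\sinh\tau$, so $m\tau\ge\operatorname{arsinh}c$. Therefore

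$$
|V_m(y)|=\Big|\frac{\sinh m\psi}{\sinh(m+1)\psi}\Big|\le\frac{\cosh m\tau}{\sinh(m+1)\tau}\le e^{-\tau}\coth m\tau\le Ce^{-\tau}.
$$

Finally $e^\tau\ge\max(1,|y|)$. ∎
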